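\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=25mm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\bm{1}}
\newcommand{\Rd}{\mathcal R_d}
\newcommand{\Pd}{\mathcal P_d}
\newcommand{\PB}{\mathcal P_d^{\rm B}}
\newcommand{\rS}{\rho_{\rm S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A dichotomy for convex compatible sets of\\ positive semi-definite measures of concordance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

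\begin{abstract}
The compatible set of a measure of concordance is the collection of all matrices of its pairwise values. For Spearman's rho, Kendall's tau, Blomqvist's beta and Gini's gamma, it is a convex set of correlation matrices in every dimension. It is shown that a measure of concordance can have this property for only two reasons. Either it is a mixture of Pearson's correlation coefficients of transformed ranks, and thus affine in the copula, or its compatible set is the cut polytope in every dimension. No regularity beyond Scarsini's axioms is assumed. The measures whose compatible sets lie between the cut polytope and the elliptope in every dimension are also characterized, by a correlation representation that is linear in the signs of the centered ranks. As an application, Kendall's tau is the only measure of concordance with convex compatible sets in all dimensions and an unbiased rank estimator that always returns a correlation matrix.
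\end{abstract}

\section{Introduction}

A \emph{measure of concordance} $\kappa$ assigns to two continuous random variables a number in $[-1,1]$ which depends only on their copula and grows with their tendency to be large together (see Definition~\ref{def:moc}). Applied to all pairs of components of a $d$-dimensional random vector, it yields the \emph{$\kappa$-matrix} of the vector. The \emph{compatible set} $\Rd(\kappa)$ consists of all matrices that arise in this way. Anyone who assembles pairwise values from separate estimates or expert opinions needs to know this set, since no joint distribution matches a matrix outside it.

Two sets recur in the study of $\Rd(\kappa)$. The \emph{elliptope} $\Pd$ is the set of all $d\times d$ correlation matrices. The \emph{cut polytope} $\PB$ is the convex hull of the matrices $\bm b\bm b^\top$, $\bm b\in\{-1,1\}^d$. For Spearman's rho, $\Rd(\rS)=\Pd$ if and only if $d\le9$ (Devroye \& Letac, 2015; Wang, Wang \& Wang, 2019; Wang \& Zhang, 2026). The compatible set is $\PB$ for Blomqvist's beta $\beta$ (Hofert \& Koike, 2019) and for Kendall's tau $\tau$ (McNeil, Ne\v{s}lehov\'a \& Smith, 2022). The bounds
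\begin{align}\label{eq:bounds}
\PB\subseteq\Rd(\kappa)\subseteq\Pd\qquad\text{for all }d
\end{align}
were proved by Hofert \& Koike (2019) for transformed rank correlations. Koike \& Hofert (2023) extended them to generalized Gini's gammas by writing these as mixtures of correlation coefficients. They asked whether correlation representations can give such bounds for the other measures \emph{of degree one}, that is, those which are affine in the copula.

All of these compatible sets are convex. Convexity is what allows compatible matrices to be averaged or shrunk toward the identity, and it makes the nearest compatible matrix unique. For measures of degree one it follows at once by mixing copulas. Kendall's tau is quadratic in the copula, and its compatible set is convex for a different reason: every $\tau$-matrix is already attained by a mixture of copulas whose bivariate margins are comonotone or counter-monotone. Many other nonlinear measures are available (Borroni, 2019; Manstavi\v{c}ius, 2022), and those of degree two were recently characterized by Koike \& Tsunekawa (2026). We are not aware of a criterion that tells which of them satisfy~\eqref{eq:bounds} or have convex compatible sets.

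Our first contribution is a converse to the results on~\eqref{eq:bounds}. Theorem~\ref{thm:bounds} shows that an arbitrary measure of concordance satisfies~\eqref{eq:bounds} if and only if it is the correlation coefficient of a function of independent copies of the centered ranks that is linear in their signs. Given the upper bound, the lower bound is thus decided in all dimensions by the value of $\kappa$ at one bivariate copula.

Our second and main contribution is that the two known reasons for convexity are the only ones among measures whose matrices are correlation matrices. By Theorem~\ref{thm:main}, $\Rd(\kappa)$ is a convex subset of $\Pd$ for all $d$ if and only if $\kappa$ is a correlation mixture of degree one or $\Rd(\kappa)=\PB$ for all $d$. Only Blomqvist's beta is of both kinds. For instance, every proper mixture of Kendall's tau with Spearman's rho or Gini's gamma satisfies~\eqref{eq:bounds} but has a non-convex compatible set in high dimensions. Theorem~\ref{thm:kendall} derives a characterization of Kendall's tau among the measures that have an unbiased rank estimator with values in the correlation matrices.

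Two ingredients come from elsewhere. The correlation representation from which we start (Proposition~\ref{prop:score}) is essentially a consequence of Neretin's (1992) description of the unitary representations of the group of measure-preserving transformations. We give a short direct proof and claim no novelty for it. The use of concentration of measure to produce invariant objects, as in Proposition~\ref{prop:product}, goes back to Gromov \& Milman (1983).

The rest of the article proceeds as follows. Section~\ref{sec:psd} treats the upper bound in~\eqref{eq:bounds} and Section~\ref{sec:bounds} the lower bound. Section~\ref{sec:curve} describes a measure satisfying both bounds near comonotonicity. The dichotomy is proved in Section~\ref{sec:convex} and applied to Kendall's tau in Section~\ref{sec:kendall}. Section~\ref{sec:conclusion} lists open questions.

\section{Positive semi-definite measures of concordance}\label{sec:psd}

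It is convenient to center the ranks. Let $\lambda$ be the uniform distribution on $I=(-1,1)$. A \emph{coupling} is a pair $(X,Y)$ with $X,Y\sim\lambda$. We identify it with its copula $C$ and write $\kappa(X,Y)=\kappa(C)$. The set $\mathcal C_2$ of bivariate copulas is compact under pointwise convergence, and $C\preceq C'$ means that $C\le C'$ pointwise. The copulas of $(X,X)$, of $(X,-X)$ and of an independent pair are $M$, $W$ and $\Pi$. We use the axioms of Scarsini (1984) in the form given by Koike \& Hofert (2023).

\begin{definition}[Measures of concordance]\label{def:moc}
A map $\kappa:\mathcal C_2\to\mathbb R$ is a \emph{measure of concordance} if it is continuous, is non-decreasing with respect to $\preceq$, and satisfies $\kappa(M)=1$, $\kappa(Y,X)=\kappa(X,Y)$ and $\kappa(X,-Y)=-\kappa(X,Y)$. It is \emph{positive semi-definite} if $\Rd(\kappa)\subseteq\Pd$ for all $d$.
\end{definition}

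Throughout, $\kappa$ is a measure of concordance. In particular, $\kappa(W)=-1$ and $\kappa(\Pi)=0$.

The \emph{copula operator} $T_C$ on $L^2(\lambda)$ is defined by $\ip{\varphi}{T_C\chi}=\E[\varphi(X)\chi(Y)]$, and we also write $\kappa(T_C)$ for $\kappa(C)$. It is a contraction, and both $T_C$ and $T_C^*$ fix the constants. Products of copula operators are copula operators, and convergence of copulas is weak convergence of their operators (see Durante \& Sempi, 2016). Each of the equations $T_C\varphi=\varphi$ and $T_C^*\varphi=\varphi$ is equivalent to $\varphi(X)=\varphi(Y)$ a.s.

For an operator $T$ on $L^2(\lambda)$, let $T^{(k)}$ denote its action on the $k$th variable of a function in $L^2(\lambda^\IN)$. For a copula operator, $T^\otimes$ is the strong limit of $T^{(1)}\cdots T^{(n)}$. Pearson's correlation coefficient is denoted by $\rho$.

\begin{definition}[Scores]
A function $g\in L^2(\lambda^\IN)$ with mean $0$ and variance $1$ is a \emph{score} of $\kappa$ if, for every $C\in\mathcal C_2$,
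\[
\kappa(C)=\rho\bigl(g(X_1,X_2,\dots),g(Y_1,Y_2,\dots)\bigr)=\ip{g}{T_C^\otimes g},
\]
where $(X_k,Y_k)$, $k\in\IN$, are independent couplings with copula $C$.
\end{definition}

For example, $\sqrt3\,x_1$, $\sgn(x_1)$ and $\sgn(x_1-x_2)$ are scores of $\rS$, $\beta$ and $\tau$. Since $\kappa(W)=-1$, every score satisfies $g(-\bm x)=-g(\bm x)$.

\begin{proposition}[Existence of scores]\label{prop:score}
A measure of concordance is positive semi-definite if and only if it has a score.
\end{proposition}

\begin{proof}
If $\kappa$ has a score, then the $\kappa$-matrix of a random vector is the correlation matrix of the scores of its components.

For the converse, let $(K,U)$ be uniform on $\{1,\dots,N\}\times(0,1)$. For $\bm x\in I^N$ with ranks $R_1(\bm x),\dots,R_N(\bm x)$, put
\begin{align}\label{eq:shuffle}
V_{\bm x}=2\{R_K(\bm x)-U\}/N-1\sim\lambda .
\end{align}
The matrix $(\kappa(V_{\bm x},V_{\bm y}))$, indexed by the $N!$ rank vectors, is a correlation matrix. Hence it is the Gram matrix of unit vectors $G_N(\bm x)$. If $\bm x$ and $\bm y$ are the coordinates of a growing sample from $C$, then the copula of $(V_{\bm x},V_{\bm y})$ tends to $C$ a.s.\ by the Glivenko--Cantelli theorem. Therefore
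\begin{align}\label{eq:approx}
\kappa(C)=\lim_{N\to\infty}\E\ip{G_N(X_1,\dots,X_N)}{G_N(Y_1,\dots,Y_N)} .
\end{align}

Let $\mathcal K\subset L^2(\lambda)$ consist of the functions with mean zero, and put $F(T)=\bigoplus_{n\ge0}(T|_{\mathcal K})^{\otimes n}$. Split each coordinate of $G_N$ into its Hoeffding components (see Efron \& Stein, 1981). A component $h$ that involves $n$ variables is an element of $\mathcal K^{\otimes n}$, and pairs of components with different sets of variables contribute nothing to~\eqref{eq:approx}. The expectation in~\eqref{eq:approx} thus equals $\tr(A_NF(T_C))$, where $A_N$ is the sum of the operators $\ip{h}{\cdot}h$. This operator is positive and block diagonal, has trace one, and does not depend on $C$.

The trace class is the dual of the space of compact operators. Hence a subsequence of $(A_N)$ has a weak$^*$ limit $A$, which is again positive and block diagonal. Let $T_p$ be the operator of the Gaussian copula with parameter $p\in(0,1)$. It has eigenvalues $1,p,p^2,\dots$ in a basis that does not depend on $p$. The restriction of $T_CT_p$ to $\mathcal K$ is compact with norm at most $p$, so $F(T_CT_p)$ is compact and $\kappa(T_CT_p)=\tr(AF(T_CT_p))$. Letting $p\uparrow1$ gives $\kappa(C)=\tr(AF(T_C))$.

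The block of $A$ with $n=0$ equals $\kappa(\Pi)=0$. Diagonalizing the other blocks yields $\kappa(C)=\sum_j\ip{g_j}{T_C^{\otimes n_j}g_j}$ with $g_j\in\mathcal K^{\otimes n_j}$ and $\sum_j\|g_j\|^2=\kappa(M)=1$. The sum of the $g_j$, evaluated on disjoint groups of variables, is a score.
\end{proof}

\section{Compatibility bounds and sign-linear scores}\label{sec:bounds}

In this section we determine when a positive semi-definite measure attains the whole cut polytope.

\begin{definition}[Sign-linear functions]
A function $g\in L^2(\lambda^\IN)$ is \emph{sign-linear} if it has an $L^2$-expansion
\[
g(\bm x)=\sum_{k\ge1}\sgn(x_k)\,h_k(|x_1|,|x_2|,\dots).
\]
\end{definition}

Let $O$ be the projection of $L^2(\lambda)$ onto the odd functions. Every $g$ is an orthogonal sum $\sum_{n\ge0}g_{[n]}$, where $g_{[n]}$ collects the terms that are odd in exactly $n$ variables and even in the others. For a score, only odd $n$ occur. Hence a score is sign-linear if and only if $O^{(k)}O^{(l)}g=0$ for all $k\ne l$. The operator of $(1-p)M+pW$ is $\Id-2pO$, so
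\begin{align}\label{eq:frechet}
\kappa((1-p)M+pW)=\sum_{n\ge1}(1-2p)^n\|g_{[n]}\|^2 .
\end{align}

We do not assume that $\kappa(C)=1$ forces $C=M$. The next lemma serves as a substitute.

\begin{lemma}[Couplings with $\kappa=1$]\label{lem:one}
Let $L_0$ be the space of all $\varphi\in L^2(\lambda)$ such that $\varphi(X)=\varphi(Y)$ a.s.\ whenever $\kappa(X,Y)=1$, and let $\Lambda_0$ be the projection onto $L_0$. Then every score $g$ of $\kappa$ satisfies $\Lambda_0^{(k)}g=g$ for all $k$.
\end{lemma}

\begin{proof}
Let $\kappa(C)=1$ and $T=(\Id+T_C)/2$. Since $C\preceq(M+C)/2$, we have $\ip{g}{T^\otimes g}=1$. This forces $\|T^{(k)}g\|=1$, and so $T_C^{(k)}g=g$ by strict convexity of the norm. Hence integrating $g$ against any function of the variables other than $x_k$ gives a function of $x_k$ which is fixed by every such $T_C$. That function lies in $L_0$.
\end{proof}

Let $G$ be a countable group of $\lambda$-preserving bijections of $I$, with identity $e$. A family $(Z_s)_{s\in G}$ with $Z_s\sim\lambda$ is \emph{stationary} if $(Z_{st})_{s\in G}$ has the same law as $(Z_s)_{s\in G}$ for every $t\in G$. An example is $(sX)_{s\in G}$ for $X\sim\lambda$. The following proposition underlies both Theorem~\ref{thm:bounds} and Theorem~\ref{thm:main}.

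\begin{proposition}[Attainable averages]\label{prop:product}
Let $g$ be a score of $\kappa$, and let $G$ be finite and contain the reflection $r(x)=-x$. Suppose that, for every $m$,
\[
P_m(\bm s,\bm t)=\frac1m\sum_{i=1}^m\kappa(s_iX,t_iX),\qquad \bm s,\bm t\in G^m,
\]
is a $\kappa$-matrix. Then there are a stationary family $(Z_s)_{s\in G}$ and a closed subspace $L\subset L^2(\lambda)$ of even functions, containing the constants, such that
\begin{enumerate}
\item $\kappa(Z_s,Z_t)=\kappa(sX,tX)$ for all $s,t\in G$;
\item $\varphi(Z_s)=\varphi(Z_t)$ a.s.\ for all $s,t\in G$ and $\varphi\in L$;
\item $(\Id-\Lambda)^{(k)}(\Id-\Lambda)^{(l)}g=0$ for $k\ne l$, where $\Lambda$ is the projection onto $L$.
\end{enumerate}
In particular, $g$ is sign-linear.
\end{proposition}

\begin{proof}
Let $(X_{\bm s})_{\bm s\in G^m}$ have margins $\lambda$ and $\kappa$-matrix $P_m$.

\emph{Step 1: random indices.} Let $(u_i,v_i)$, $i\le m$, be independent pairs with a fixed law $\pi$ on $G\times G$, independent of $(X_{\bm s})$. We claim that the unconditional law of $(X_{\bm u},X_{\bm v})$ satisfies
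\begin{align}\label{eq:conc}
\lim_{m\to\infty}\kappa(X_{\bm u},X_{\bm v})=\sum_{s,t\in G}\pi(s,t)\,\kappa(sX,tX).
\end{align}

For $\varphi\in L_0$, the quantity $\E(\varphi(X)-\varphi(Y))^2$ is continuous on the compact set $\mathcal C_2$ and vanishes where $\kappa=1$. Hence it tends to zero uniformly as $\kappa(X,Y)\to1$. If $\bm s$ and $\bm s'$ differ in at most $\eta m$ places, then $\kappa(X_{\bm s},X_{\bm s'})\ge1-2\eta$. Thus, for $\varphi,\chi\in L_0$, the bounded function
\[
H_m(\bm s,\bm t)=\E[\varphi(X_{\bm s})\chi(X_{\bm t})]
\]
has a modulus of continuity in the normalized Hamming distance that does not depend on $m$.

By the Efron--Stein inequality, the normalized Hamming distance from $(\bm u,\bm v)$ to any fixed non-empty set has variance at most $1/m$. For sets of probability at least $1/2$, this distance therefore tends to zero in probability. Apply this to the sets where $H_m$ is at most, and at least, its median. It follows that $H_m(\bm u,\bm v)-\E H_m(\bm u,\bm v)\to0$ in probability.

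By Lemma~\ref{lem:one}, $g$ is an $L^2$-limit of finite sums of finite products of functions in $L_0$. Hence $\kappa$ is a uniform limit of polynomials in expectations $\E[\varphi(X)\chi(Y)]$ with $\varphi,\chi\in L_0$. So the values of $\kappa$ at the unconditional law and at the conditional law given $(\bm u,\bm v)$ differ by a term that tends to zero in probability. The latter value is $P_m(\bm u,\bm v)$, and~\eqref{eq:conc} follows from the law of large numbers.

\emph{Step 2: passage to the limit.} Let $\bm u$ be uniform on $G^m$ and $s\bm u=(su_1,\dots,su_m)$. The family $(X_{s\bm u})_{s\in G}$ is stationary. Along a subsequence it converges in law to a stationary family $(Z_s)$, which satisfies Part~1 by~\eqref{eq:conc}.

Next obtain $\bm v$ from $\bm u$ by keeping each coordinate with probability $p$ and resampling it otherwise. Decompose $\varphi(X_{\bm u})$ into Hoeffding components with respect to $\bm u$. Resampling multiplies the components of order $j$ by $p^j$. Hence the operator of $(X_{\bm u},X_{\bm v})$ is $\sum_jp^jQ_{j,m}$, where the $Q_{j,m}$ are positive semi-definite and sum to $\Id$.

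Along a further subsequence, $Q_{j,m}\to Q_j$ weakly for every $j$. Then $T_p=\sum_jp^jQ_j$ is a copula operator for $0\le p<1$, and by continuity for $p=1$. By~\eqref{eq:conc}, $\kappa(T_p)$ is affine in $p$ and $\kappa(T_1)=1$. In particular, $T_1^{(k)}g=g$ for all $k$ by Lemma~\ref{lem:one}.

\emph{Step 3: the subspace $L$.} Fix $k\ne l$ and put
\[
\Phi(p_1,p_2,p_3)=\Bigl\langle g,\;T_{p_1}^{(k)}T_{p_2}^{(l)}\prod_{i\ne k,l}T_{p_3}^{(i)}\,g\Bigr\rangle .
\]
This function is continuous on $[0,1]^3$ and is a power series with non-negative coefficients on $[0,1)^3$. Indeed, this is clear if $g$ depends on finitely many variables, and it persists under uniform limits. Since $\Phi(p,p,p)$ is affine, all coefficients of total degree at least two vanish. The mixed difference of $\Phi(\cdot,\cdot,1)$ over $\{0,1\}^2$ is therefore zero, that is,
\[
\ip{g}{(\Id-Q_0)^{(k)}(\Id-Q_0)^{(l)}g}=0 .
\]
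By Lemma~\ref{lem:one} we may replace $Q_0$ by $Q=\Lambda_0Q_0\Lambda_0$ here. Put $L=\ker(\Id-Q)\subseteq L_0$. The operator $\Id-Q$ is positive semi-definite and its range is dense in $L^\perp$. This gives Part~3.

If $\varphi\in L$, then $\ip{\varphi}{Q_0\varphi}=\|\varphi\|^2$. Thus $\varphi(X_{s\bm u})-\varphi(X_{\bm v})\to0$ in $L^2$ when $\bm v$ is an independent copy of $\bm u$, and Part~2 follows by the triangle inequality. Since $\kappa(-Z_e,Z_r)=1$ and $L\subseteq L_0$, we also have $\varphi(-Z_e)=\varphi(Z_r)=\varphi(Z_e)$, so $\varphi$ is even. Hence $O=O(\Id-\Lambda)$, and Part~3 yields $O^{(k)}O^{(l)}g=0$.
\end{proof}

\begin{theorem}[Characterization of the compatibility bounds]\label{thm:bounds}
For a measure of concordance $\kappa$, the following are equivalent.
\begin{enumerate}
\item $\PB\subseteq\Rd(\kappa)\subseteq\Pd$ for all $d$.
\item $\kappa$ has a sign-linear score.
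\item $\kappa$ is positive semi-definite and $\kappa(\frac34M+\frac14W)=\frac12$.
\end{enumerate}
In this case every score of $\kappa$ is sign-linear.
\end{theorem}

\begin{proof}
By~\eqref{eq:frechet}, a score is sign-linear if and only if $\kappa(\frac34M+\frac14W)=\frac12$. With Proposition~\ref{prop:score}, this proves the last sentence and the equivalence of Parts~2 and~3.

For $G=\{e,r\}$, the matrices $P_m$ lie in the cut polytope. Hence Part~1 implies Part~2 by Propositions~\ref{prop:score} and~\ref{prop:product}.

Under Part~2, let $\bm B$ be any random vector in $\{-1,1\}^d$ independent of $X$. By~\eqref{eq:frechet}, the $\kappa$-matrix of $(B_1X,\dots,B_dX)$ is $\E[\bm B\bm B^\top]$. This is the lower bound in Part~1, and Proposition~\ref{prop:score} gives the upper bound.
\end{proof}

\begin{example}[Applications of Theorem~\ref{thm:bounds}]\label{ex:bounds}
\leavevmode
\begin{enumerate}
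\item Suppose that $\kappa$ is positive semi-definite and of degree at most two, that is, at most quadratic along mixtures of copulas. Then~\eqref{eq:frechet} is an odd polynomial of degree at most two in $1-2p$, so $\kappa$ satisfies~\eqref{eq:bounds}.
\item For $0<\alpha\le1$, the positive semi-definite measure $(1-\alpha)\rS+\alpha\rS^3$ violates Part~3. It therefore misses part of the cut polytope in some dimension.
\item Let $g(\bm x)=\sgn(\max_{k\le n}x_k+\min_{k\le n}x_k)$. This function is odd and non-decreasing in each variable. It is thus the score of a measure of concordance, as one sees by changing one pair $(X_k,Y_k)$ at a time. It is sign-linear, being the sign of the entry of largest modulus. Since it takes the values $\pm1$, the compatible set is exactly $\PB$ for all $n$ and $d$.
\end{enumerate}
\end{example}

\section{The influence curve of a sign-linear score}\label{sec:curve}

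In this section $\kappa$ has a sign-linear score $g=\sum_ko_k$, where $o_k=O^{(k)}g$.

\begin{definition}[Influence curve]
For $x\in I$, let $\psi(x)$ be the sequence whose $k$th entry is $g-T_\Pi^{(k)}g$ with the $k$th variable set equal to $x$. We regard $\psi(x)$ as an element of the direct sum $\mathcal H$ of the $L^2$-spaces of the remaining variables, and call $\psi$ the \emph{influence curve}. Its even and odd parts in $x$ are denoted by $\psi_0$ and $\psi_1$, and we put
\[
D(x,y)=\tfrac12\|\psi(x)-\psi(y)\|^2 .
\]
\end{definition}

\begin{lemma}[Basic properties]\label{lem:curve}
The curve $\psi$ lies in $L^2(\lambda;\mathcal H)$, and $\psi_0$ and $\psi_1$ take values in orthogonal subspaces. Moreover, the following hold for a coupling $(X,Y)$ with copula $C$.
\begin{enumerate}
\item $\lim_{p\downarrow0}\{1-\kappa((1-p)M+pC)\}/p=\E D(X,Y)$.
\item If $Y=sX$ for a $\lambda$-preserving involution $s$, then $1-\kappa(X,Y)\le\E D(X,Y)$.
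\item If $\psi_0(X)=\psi_0(Y)$ a.s., then $\kappa(X,Y)=\E\ip{\psi_1(X)}{\psi_1(Y)}=1-\E D(X,Y)$.
\item If $\kappa(X,Y)=1$, then $\psi(X)=\psi(Y)$ a.s.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_{(n)}$ be the sum of the Hoeffding components of $g$ of order $n$. By monotonicity and~\eqref{eq:frechet},
\[
\sum_n(1-p)^n\|g_{(n)}\|^2=\kappa((1-p)M+p\Pi)\ge\kappa((1-p)M+pW)=1-2p .
\]
Hence $\E\|\psi(X)\|^2=\sum_nn\|g_{(n)}\|^2\le2$. The $k$th entries of $\psi_1$ and $\psi_0$ are, respectively,
\begin{align}\label{eq:entries}
o_k\qquad\text{and}\qquad\sum_{l\ne k}\bigl(o_l-T_\Pi^{(k)}o_l\bigr).
\end{align}
When all variables other than $x_k$ change sign, the first is preserved and the second changes sign. This gives the orthogonality.

Write $T=T_C$. Then $\E D(X,Y)=\sum_k\ip{g}{(\Id-T)^{(k)}g}$. Part~1 follows by differentiating term by term, since the difference quotient for $g_{(n)}$ is bounded by $2n\|g_{(n)}\|^2$.

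In Part~2, the $T^{(k)}$ are commuting self-adjoint involutions. The claim follows from $1-\prod_kz_k\le\sum_k(1-z_k)$ for $z_k\in\{-1,1\}$.

In Part~3, $T^{(k)}$ and its adjoint fix $g-o_k$. Applying $O^{(l)}$ shows that $T^{(k)}o_l=o_l$ for $l\ne k$. Hence
\[
\ip{g}{T^\otimes g}=\sum_l\ip{g}{T^{(l)}o_l}=\sum_l\ip{o_l}{T^{(l)}o_l}=\E\ip{\psi_1(X)}{\psi_1(Y)} .
\]
The second equality in Part~3 holds because $\E\|\psi_1(X)\|^2=1$. Part~4 follows from Lemma~\ref{lem:one}.
\end{proof}

\begin{lemma}[Increments]\label{lem:incr}
There is a symmetric set $S\subset I$ of full measure, without dyadic rationals, such that $\psi|_S$ is continuous, has one-sided limits at every point of $I$, and satisfies
\begin{align}\label{eq:incr}
\ip{\psi(x')-\psi(x)}{\psi(y')-\psi(y)}\ge0\qquad\text{for }x<x'\text{ and }y<y'\text{ in }S.
\end{align}
\end{lemma}

\begin{proof}
By Part~1 of Lemma~\ref{lem:curve}, $\E\ip{\psi(X)}{\psi(Y)}$ is non-decreasing in $C$. Let $A,A',B,B'$ be short intervals of equal length centered at $x,x',y,y'$. The coupling with density $1+(\one_{A'}-\one_A)\otimes(\one_{B'}-\one_B)$ with respect to $\lambda\otimes\lambda$ dominates $\Pi$. Shrinking the intervals gives~\eqref{eq:incr} at Lebesgue points of $\psi$. At such points $D$ is therefore superadditive:
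\begin{align}\label{eq:super}
D(x,z)\ge D(x,y)+D(y,z),\qquad x<y<z.
\end{align}
So, for each $\epsilon>0$, a compact subinterval of $I$ contains only a bounded number of disjoint intervals across which $D\ge\epsilon$. Hence one-sided limits exist and there are at most countably many discontinuities. Remove these and the dyadic rationals, and intersect the resulting set with its reflection.
\end{proof}

From now on, arguments of $\psi$ and $D$ are taken in $S$. For $x<y$, let $\delta(x,y)=\delta(y,x)$ be the infimum of $\sum_iD(x_{i-1},x_i)$ over all partitions $x=x_0<\dots<x_n=y$. By~\eqref{eq:super}, refining a partition does not increase the sum, so $\delta$ is additive over adjacent intervals. Moreover, $D(-x,-y)=D(x,y)$ by Lemma~\ref{lem:curve}. Thus
\[
\delta(x,y)=|f(x)-f(y)|\le D(x,y)
\]
for an odd, non-decreasing and integrable function $f$ that is continuous on $S$.

The \emph{excess} $\Delta=D-\delta$ is non-negative and superadditive, so it grows with the interval. Put
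\[
\xi(x)=\Delta(-x,x)=2\|\psi_1(x)\|^2-2|f(x)|,\qquad a=\sup\{x>0:\xi(x)=0\},
\]
with $\sup\emptyset=0$. Then $\xi(x)=0$ for $|x|<a$ and $\xi(x)>0$ for $|x|>a$. Note that $\psi(x)$ determines $\psi(-x)$, $f(x)$ and $\xi(x)$.

On $(-a,a)$ the function $D$ is additive. By~\eqref{eq:incr}, the increments of $\psi$ over non-overlapping subintervals of $(-a,a)$ are then orthogonal. Applied to $[x,y]$ and $[-y,-x]$, this gives
\begin{align}\label{eq:inner}
\|\psi_0(y)-\psi_0(x)\|^2=D(x,y)=f(y)-f(x),\qquad0<x<y<a.
\end{align}

\begin{example}[Influence curves]\label{ex:curves}
For Spearman's rho, $D(x,y)=\frac32(x-y)^2$, $f=0$, $a=0$ and $\psi_0=0$. For Kendall's tau, $D(x,y)=2|x-y|$, $f(x)=2x$ and $a=1$.
\end{example}

\section{Convexity of compatible sets}\label{sec:convex}

We can now state the main result.

\begin{theorem}[Dichotomy for convex compatible sets]\label{thm:main}
Let $\kappa$ be a measure of concordance. Then $\Rd(\kappa)$ is a convex subset of $\Pd$ for all $d$ if and only if at least one of the following holds.
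\begin{enumerate}
\item[(a)] There are countably many non-zero odd functions $g_j\in L^2(\lambda)$ and weights $\omega_j\ge0$ with sum one such that, for all couplings,
\[
\kappa(X,Y)=\sum_j\omega_j\,\rho(g_j(X),g_j(Y)).
\]
In particular, $\kappa$ is of degree one.
\item[(b)] $\Rd(\kappa)=\PB$ for all $d$.
\end{enumerate}
Both hold if and only if $\kappa$ is Blomqvist's beta.
\end{theorem}

The functions $g_j$ are not claimed to be monotone. The plan of the proof is as follows. Convexity lets us reproduce a dense set of $\kappa$-matrices by variables that share one value of $\psi_0$. If $a=1$, such variables differ in effect only by signs, which gives~(b). If $a<1$, we compare different ways of passing from $X$ to $-X$ in small steps. The comparison shows that $\psi_0$ is constant, which gives~(a).

Until the end of Lemma~\ref{lem:constant}, assume that $\Rd(\kappa)$ is a convex subset of $\Pd$ for all $d$. Identities between random variables and between events are understood almost surely.

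A \emph{cell of level $n$} is an interval $(j2^{-n},(j+1)2^{-n})\subset I$. Let $\Gamma_n$ be the finite group of maps that permute these cells isometrically, and let $\Gamma=\bigcup_n\Gamma_n$. For $G=\Gamma_n$, each matrix $P_m$ of Proposition~\ref{prop:product} is an average of $\kappa$-matrices, so the proposition applies. Thus $\kappa$ has a sign-linear score.

Part~3 of that proposition gives $(\Id-\Lambda)^{(k)}o_l=0$ for $l\ne k$. By~\eqref{eq:entries}, all coordinates of $\psi_0$ therefore lie in $L$. Letting $n\to\infty$ along a diagonal subsequence, we obtain a stationary family $(Z_s)_{s\in\Gamma}$ such that
\begin{align}\label{eq:family}
V:=\psi_0(Z_s)\text{ does not depend on }s,\qquad \E D(Z_s,Z_t)=1-\kappa(Z_s,Z_t)=1-\kappa(sX,tX).
\end{align}
Here we used Part~3 of Lemma~\ref{lem:curve}. By its Part~4, we also have $\psi(Z_r)=\psi(-Z_e)$.

A function $c$ of the family $(Z_s)$ is \emph{invariant} if it is unchanged when $(Z_s)_s$ is replaced by $(Z_{st})_s$ for any $t$. For an invariant $c\ge0$, put $m_c(s,t)=2c\,\one_{\{Z_sZ_t<0\}}$. We use random pseudometrics $m$ on $\Gamma$ of the forms $\delta(Z_s,Z_t)$, $m_c(s,t)$ and $\delta(Z_s,Z_t)\pm m_c(s,t)$. Call such a pseudometric \emph{admissible} if $m(s,t)\le D(Z_s,Z_t)$ for all $s,t$, and define the \emph{length} $|s|_m=\E m(e,s)$.

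By stationarity, $\E m(t,st)=|s|_m$. From~\eqref{eq:family} and Lemma~\ref{lem:curve} we obtain three properties of admissible lengths:
\begin{enumerate}
\item[(L1)] $|st|_m\le|s|_m+|t|_m$;
\item[(L2)] $|s_n|_m\to|s|_m$ if $s_nX\to sX$ in probability;
\item[(L3)] $|s|_m\le\E D(Z_e,Z_s)\le\E D(X,sX)$ if $s$ is an involution.
\end{enumerate}
An \emph{exchange} is an involution that maps a cell isometrically onto another cell of the same level and fixes the rest of $I$. For exchanges, (L3) improves itself.

\begin{lemma}[Lengths of exchanges]\label{lem:exchange}
If $m$ is admissible and $s$ is a product of exchanges with disjoint supports, then $|s|_m\le\E\delta(X,sX)$.
\end{lemma}

\begin{proof}
By (L1), we may assume that $s$ exchanges two cells $J$ and $K$. We first show by induction on $k$ that, for all such $s$ and all distinct $y_1,\dots,y_k\in S\setminus(J\cup K)$,
\begin{align}\label{eq:chain}
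|s|_m\le2\int_J\{D(x,y_1)+D(y_1,y_2)+\dots+D(y_k,sx)\}\,\rd\lambda(x).
\end{align}
For $k=0$ the integrand is $D(x,sx)$, and this is (L3).

Let $k\ge1$ and let $B$ be the cell of a large level $n$ that contains $y_k$. Let $J_1,\dots,J_N$ be the cells of level $n$ in $J$, from left to right, and put $K_i=sJ_i$. Exchange $B$ successively with $J_1,K_1,J_2,K_2,\dots,J_N,K_N$. The resulting map sends $J_i$ to $K_i$ and, for $i<N$, sends $K_i$ to $J_{i+1}$. It therefore tends to $s$ in probability as $n\to\infty$. Bound the exchanges of $J_i$ and $B$ by the induction hypothesis with $y_1,\dots,y_{k-1}$, and those of $B$ and $K_i$ by (L3). Since $\psi$ is continuous at $y_k$, (L1) and (L2) give~\eqref{eq:chain}.

Now split $s$ into exchanges of cells of level $n$. For $x\in J$, let $h_n(x)$ be the length of the exchange that moves $x$, divided by the $\lambda$-measure of one such cell. Then $|s|_m\le\int_Jh_n\,\rd\lambda$. By~\eqref{eq:chain} and continuity, $\limsup_nh_n(x)\le2\delta(x,sx)$ for almost every $x$. By (L3), $h_n$ is bounded by the cell averages of the integrable function $2D(x,sx)$, so $(h_n)$ is uniformly integrable. The reverse Fatou lemma completes the proof.
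\end{proof}

Cells in $(0,1)$ are called \emph{positive}. For a finite union $A$ of positive cells, let $r_A\in\Gamma$ change the sign of $x$ when $|x|\in A$. Below, $|A|$ and $\int_A$ refer to Lebesgue measure on $(0,1)$, which is the law of $|X|$. Since $\psi_0$ is even, \eqref{eq:family} and Part~3 of Lemma~\ref{lem:curve} give
\begin{align}\label{eq:flipcost}
\E D(Z_e,Z_{r_A})=\int_AD(-x,x)\,\rd x=\int_A(2f+\xi).
\end{align}

\begin{lemma}[Sign changes]\label{lem:flip}
\leavevmode
\begin{enumerate}
\item $\inf_s\xi(Z_s)=0$.
\item $f(Z_{r_A})=\pm f(Z_e)$ and $\E\Delta(Z_e,Z_{r_A})=\int_A\xi$.
\item Put $F_A=\{f(Z_{r_A})=-f(Z_e)\ne0\}$. The map $A\mapsto F_A$ extends to all Borel sets $A\subseteq(0,1)$, preserves unions and intersections, and satisfies $\E[|f(Z_e)|;F_A]=\int_Af$.
\item $F_{(0,a)}=\{|Z_e|<a,\ f(Z_e)\ne0\}$ and $F_{(a,1)}=\{|Z_e|>a,\ f(Z_e)\ne0\}$.
\end{enumerate}
\end{lemma}

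\begin{proof}
Since $f(Z_r)=-f(Z_e)$, we have $|r|_\delta=2\int_0^1f$.

For Part~1, put $c=\frac12\inf_s\xi(Z_s)$. If $z$ and $z'$ have opposite signs, then $\Delta(z,z')\ge\min\{\xi(z),\xi(z')\}$. Hence $m=\delta+m_c$ is admissible. The same inequality and $\Delta(-Z_e,Z_r)=0$ show that $Z_eZ_r<0$ on $\{c>0\}$. Thus $|r|_m=2\int_0^1f+2\E c$, and Lemma~\ref{lem:exchange} forces $c=0$.

For Part~2, Lemma~\ref{lem:exchange} gives
\[
2\int_0^1f=|r|_\delta\le|r_A|_\delta+|r_{A^c}|_\delta\le2\int_Af+2\int_{A^c}f .
\]
So $|r_A|_\delta=2\int_Af$, and~\eqref{eq:flipcost} gives the formula for the excess. Equality in the triangle inequality means that $f(Z_{r_A})$ lies between $f(Z_e)$ and $-f(Z_e)$. Since $|f(Z_{r_A})|$ and $|f(Z_e)|$ have the same law, they are equal.

For Part~3, let $\rd\mu=|f(Z_e)|\,\rd\Prob$. Then $\mu(F_A\triangle F_B)=\frac12|r_{A\triangle B}|_\delta=\int_{A\triangle B}f$, and hence $\mu(F_A\cap F_B)=\int_{A\cap B}f$. This implies that unions and intersections are preserved. The map extends to Borel sets by continuity.

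For Part~4, let $A\subset(0,a)$ be a cell, so that $\Delta(Z_e,Z_{r_A})=0$. On $F_A$ the two variables have opposite signs. Let $z\le z'$ be their moduli. Then $\xi(z)=0$ and $D(z,z')=f(z')-f(z)=0$, so $\xi(z')=0$ as well. Thus $F_{(0,a)}\subseteq\{|Z_e|<a\}$. Both events have $\mu$-measure $\int_0^af$. This proves the first identity, and the second follows by taking complements.
\end{proof}

For positive cells $J$ and $B$ of the same level, let $w_{JB}\in\Gamma$ be the odd map that exchanges $J$ with $B$, and $-J$ with $-B$, by translations. We call it a \emph{swap}, and put $w_{JJ}=e$.

\begin{lemma}[Monotonicity]\label{lem:mono}
Let $c$ be invariant with $0\le c\le\inf_s|f(Z_s)|$, and let $q\le f$ be the Lebesgue density of the measure $A\mapsto\E[c;F_A]$. Let $J$ be a positive cell and let $y\in S\cap(0,\inf J)$ be a Lebesgue point of $q$. At level $n$, denote by $J_1,\dots,J_N$ the cells in $J$ and by $B$ the cell containing $y$. Then
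\begin{align}\label{eq:mono}
\lim_{n\to\infty}\sum_{i=1}^N|w_{J_iB}|_{m_c}=2\int_J\{q(x)-q(y)\}\,\rd x .
\end{align}
In particular, $q$ is non-decreasing outside a null set.
\end{lemma}

\begin{proof}
Both $m_c$ and $m'=\delta-m_c$ are admissible, since $m'(s,t)$ is the distance between $f(Z_s)-c\sgn Z_s$ and $f(Z_t)-c\sgn Z_t$. By Lemma~\ref{lem:flip}, $|r_A|_{m_c}=2\int_Aq$ and $|r_A|_{m'}=2\int_A(f-q)$.

Number the $J_i$ from left to right and apply $w_{J_1B},r_B,w_{J_2B},r_B,\dots,w_{J_NB},r_B$ in this order. The resulting odd map sends $J_i$ to $-J_{i+1}$ for $i<N$, so it tends to $r_J$ in probability. By (L1) and (L2),
\begin{align*}
2\int_Jq&\le\liminf_n\sum_i|w_{J_iB}|_{m_c}+2|J|\,q(y),\\
2\int_J(f-q)&\le\liminf_n\sum_i|w_{J_iB}|_{m'}+2|J|\{f(y)-q(y)\}.
\end{align*}
On the other hand, Lemma~\ref{lem:exchange} gives
\[
\limsup_n\sum_i\bigl(|w_{J_iB}|_{m_c}+|w_{J_iB}|_{m'}\bigr)\le2\int_J\{f(x)-f(y)\}\,\rd x .
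\]
The two lower bounds add up to this upper bound, which proves~\eqref{eq:mono}. The left-hand side of~\eqref{eq:mono} is non-negative, and shrinking $J$ to a Lebesgue point gives the last claim.
\end{proof}

Put $a_0=\sup\{x>0:D(-x,x)=0\}$, so that $0\le a_0\le a$. If $a_0>0$, then $\psi$ equals a constant $v_0$ on $(-a_0,a_0)$. There we have $\psi_0=v_0$, $\psi_1=0$ and $f=0$.

\begin{lemma}[Reduction to two values]\label{lem:two}
Suppose that $a<1$ and that $\psi_0$ is not almost everywhere constant. Then $a_0>0$ and $\xi(a_0+)=0$, and almost everywhere $\psi_0$ equals $v_0$ or $v_1:=\psi_0(a_0+)\ne v_0$.
\end{lemma}

\begin{proof}
Let $\Omega_0$ be the event that $|Z_s|<a$ for some $s$.

First suppose that $a=0$ or $f(a-)=0$, so that $a=a_0$. On $\Omega_0$ we have $V=v_0$. Outside $\Omega_0$, Part~1 of Lemma~\ref{lem:flip} gives $\inf_s|Z_s|=a$, and hence $V=\psi_0(a+)$. Since $V$ is not constant, $0<\Prob(\Omega_0)<1$. The first inequality gives $a_0>0$. The second, together with Part~1 of Lemma~\ref{lem:flip}, gives $\xi(a_0+)=0$.

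Now suppose that $a>0$ and $f(a-)>0$. Put $c=\one_{\Omega_0}\inf_s|f(Z_s)|\le f(a-)$. By~\eqref{eq:inner} and~\eqref{eq:family}, $c=|f(Z_e)|$ on $\{|Z_e|<a\}$. By Lemma~\ref{lem:flip}, the density $q$ of Lemma~\ref{lem:mono} therefore equals $f$ on $(0,a)$. So $q\ge f(a-)$ on $(a,1)$, and
\[
\E[c;|Z_e|>a]=\int_a^1q\ge(1-a)f(a-).
\]
Thus $c=f(a-)$ on $\{|Z_e|>a\}$. In particular, $\Prob(\Omega_0)=1$.

Next apply Lemma~\ref{lem:mono} to $c'=c\,\one_{\{c<f(a-)\}}$. Its density vanishes on $(a,1)$, and hence on $(0,1)$, so $c'=0$. This means that $f=f(a-)$ on $(a_0,a)$. By~\eqref{eq:inner}, $\psi_0$ is constant on this non-empty interval, where also $\xi=0$. Since $\Prob(\Omega_0)=1$, $V$ takes only values that $\psi_0$ takes on $(0,a)$. As $V$ is not constant, the claims follow.
\end{proof}

If $\kappa(C)=1$ holds only for $C=M$, then $a_0=0$, and Lemma~\ref{lem:two} already shows that $\psi_0$ is constant when $a<1$. The next lemma is needed only for measures without this property.

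\begin{lemma}[Constancy of the even part]\label{lem:constant}
If $a<1$, then $\psi_0$ is almost everywhere constant.
\end{lemma}

\begin{proof}
Suppose not, so that Lemma~\ref{lem:two} applies. We shall find disjoint events of total probability one inside $\Omega_1=\{V=v_1\}$. This is impossible since $\Prob(\Omega_1)\le1-a_0$.

\emph{Step 1: the signs on $\Omega_1$.} For $x>a_0$, splitting $[-x,x]$ at a point of $(-a_0,a_0)$ gives
\[
2f(x)\le\|\psi_1(x)\|^2+\|\psi_0(x)-v_0\|^2\le2\|\psi_1(x)\|^2=2f(x)+\xi(x).
\]
Hence $\xi(x)\ge2f(x)-2\|\psi_0(x)-v_0\|^2$. Letting $x\downarrow a_0$, we also obtain
\[
b:=\|v_1-v_0\|^2=\|\psi_1(a_0+)\|^2=f(a_0+)>0 .
\]
Apply Lemma~\ref{lem:mono} with $c=b\one_{\Omega_1}=\|V-v_0\|^2$, and write $m=m_c$. On $F_A$ we have $\Delta(Z_e,Z_{r_A})\ge2|f(Z_e)|-2c$. Part~2 of Lemma~\ref{lem:flip} then gives $q\ge f-\xi/2$. By monotonicity, $q\ge b$ on $(a_0,1)$. Since $\int_0^1q=b\,\Prob(\Omega_1)\le b(1-a_0)$, we conclude that
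\[
q=b\one_{(a_0,1)},\qquad \psi_0=v_1\text{ on }(a_0,1),\qquad\Prob(F_A)=|A|\text{ for }A\subseteq(a_0,1).
\]
In particular, $\Omega_1=\{|Z_s|>a_0\}$ for every $s$.

Put $\sigma_s=\one_{\Omega_1}\sgn Z_s$. Then $F_A=\{\sigma_e\ne\sigma_{r_A}\}$ and $|s|_m=2b\,\Prob(\sigma_e\ne\sigma_s)$. Call a positive cell $J$ \emph{high} if $\inf J>a_0$, and \emph{low} if $\sup J<a_0$. We claim that
\begin{align}\label{eq:signinv}
|w|_m=0\quad\text{and}\quad\sigma_{ws}=\sigma_s\text{ for all }s,\qquad\text{if $w$ swaps two high or two low cells.}
\end{align}
For low cells this follows from (L3). For high cells $J$ and $J'$, apply~\eqref{eq:mono} to both with the same $y>a_0$, and write $w_{JJ'}$ as the product over $i$ of $w_{J_iB}w_{J_i'B}w_{J_iB}$.

\emph{Step 2: a lower bound on the modulus.} Put $\nu(x)=D(-x,x)-2b$ for $|x|>a_0$, and $\nu(x)=0$ otherwise. This function is non-decreasing in $|x|$. It satisfies $\nu(a_0+)=0$ and $\nu\ge\xi>0$ on $(a,1)$. For $|z|,|z'|>a_0$,
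\begin{align}
2D(z,z')&\le\nu(z)+\nu(z')&&\text{if }zz'>0,\label{eq:same}\\
\tfrac14\{\nu(z)+\nu(z')\}\le D(z,z')-2b&\le\tfrac12\{\nu(z)+\nu(z')\}&&\text{if }zz'<0.\label{eq:opp}
\end{align}
Indeed, \eqref{eq:same} follows from~\eqref{eq:super}. In~\eqref{eq:opp} we have $D(z,z')=\frac12\|\psi_1(|z|)+\psi_1(|z'|)\|^2$, and the inner product of the two summands is at least $b$ by~\eqref{eq:incr}. From~\eqref{eq:flipcost}, \eqref{eq:opp} and $\Prob(F_J)=|J|$, we obtain
\begin{align}\label{eq:small}
\E[\nu(Z_e);F_J]\le4\int_J\nu\qquad\text{for high cells }J.
\end{align}

Fix $n_0$ with $1-2^{1-n_0}>a$. Let $K$ be the rightmost cell of level $n_0$, let $K'$ be its neighbor, and put $\eta=\inf_K\nu>0$. We claim that
\begin{align}\label{eq:large}
\nu(Z_e)\ge\eta\quad\text{and}\quad\nu(Z_{r_K})\ge\eta\qquad\text{on }F_K.
\end{align}

At a large level $n$, let $J$ be the leftmost high cell, let $B$ be any high cell outside $K$, and put $w=w_{JB}$. The maps $w$ and $r_K$ have disjoint supports, so $\psi(X)-\psi(r_KX)=\psi(wX)-\psi(wr_KX)$. They also preserve $\psi_0$. By~\eqref{eq:family} and Part~3 of Lemma~\ref{lem:curve}, the four corresponding vectors $\psi(Z_s)$ thus have the same mutual $L^2$-distances as these four vectors. Hence
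\[
\psi(Z_e)-\psi(Z_{r_K})=\psi(Z_w)-\psi(Z_{wr_K}).
\]
For $t\in\{w,wr_K\}$, the event $\{\sigma_t\ne\sigma_{r_Jt}\}$ equals $F_B$, by~\eqref{eq:signinv} and Part~3 of Lemma~\ref{lem:flip}. So $\E[\nu(Z_t);F_B]\le4\int_J\nu$ by~\eqref{eq:small} and stationarity. On $F_B$, which is disjoint from $F_K$, the variables $Z_w$ and $Z_{wr_K}$ have the same sign. Thus~\eqref{eq:same} yields
\[
\E[D(Z_e,Z_{r_K});F_B]\le4\cdot2^{-n}\sup_J\nu .
\]
Sum over $B$ and let $n\to\infty$. We find that $D(Z_e,Z_{r_K})$ vanishes on $\Omega_1\setminus F_K$. It also vanishes outside $\Omega_1$.

Now~\eqref{eq:flipcost}, the upper bound in~\eqref{eq:opp} and stationarity under $r_K$ give $\E[\nu(Z_e);F_K]\ge\int_K\nu$. As $\Prob(F_K)=|K|$, this reads
\[
\E[\nu(Z_e)-\eta;F_K]\ge\int_K(\nu-\eta)=\E(\nu(Z_e)-\eta)^+ .
\]
This proves the first part of~\eqref{eq:large}, and the second follows by stationarity.

\emph{Step 3: moving the other cells.} For $t\in\Gamma$, put $F^t=\{\sigma_t\ne\sigma_{r_Kt}\}\subseteq\Omega_1$. This event has probability $|K|$. Let $\Gamma'$ be the group generated by the swaps of cells disjoint from $K$. For $v\in\Gamma'$, put $\ell(v)=\Prob(F^e\triangle F^v)$. By stationarity, $\ell(v)=\Prob(F^t\triangle F^{vt})$ for all $t\in\Gamma$, so $\ell$ is subadditive. We show that $\ell=0$.

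Every $v\in\Gamma'$ commutes with $r_K$. On $F^e\triangle F^v$, one of the pairs $(Z_e,Z_v)$ and $(Z_{r_K},Z_{vr_K})$ has opposite signs. By~\eqref{eq:large} and stationarity, each pair then has a member with $\nu\ge\eta$. Together with~\eqref{eq:opp}, this gives
\begin{align}\label{eq:ell}
\ell(v)\le\frac{|v|_m}{b}\qquad\text{and}\qquad\ell(v)\le\frac8\eta\bigl\{\E D(Z_e,Z_v)-|v|_m\bigr\}.
\end{align}
By the first bound and~\eqref{eq:signinv}, $\ell$ vanishes on swaps of two high or two low cells. By conjugation, it therefore takes one value $\ell_n$ on all swaps in $\Gamma'$ of a high and a low cell of level $n$.

Apply~\eqref{eq:mono} to a high cell $J$ disjoint from $K$ and a point $y<a_0$. It gives $\sum_i|w_{J_iB}|_m\to2b|J|$. Since $D(y,x)=b+\nu(x)/4$ for $x>a_0$, (L3) gives $\sum_i\E D(Z_e,Z_{w_{J_iB}})\le2b|J|+\frac12\int_J\nu$. The second bound in~\eqref{eq:ell} now yields
\[
\limsup_n2^n\ell_n\le\frac4\eta\sup_J\nu .
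\]
Taking $J$ close to $a_0$, we see that $2^n\ell_n\to0$.

At each level, at most two positive cells are neither high nor low. So every $v\in\Gamma'$ is the limit in probability of maps $v_n\in\Gamma'$ that permute only high and low cells of level $n$. Each $v_n$ is a product of at most $2^n$ swaps of such cells, and hence $\ell(v_n)\to0$. Moreover, $\ell(vv_n^{-1})\to0$ by~\eqref{eq:ell} and (L2). Thus $\ell(v)=0$.

\emph{Step 4: the contradiction.} For a positive cell $A$ of level $n_0$, choose a product $t$ of swaps of that level with $tA=K$, and put $F_A^*=F^t$. Two choices of $t$ differ by an element of $\Gamma'$, so $F_A^*$ is well defined by Step~3.

If $A\ne A'$, choose $t$ with $tA=K$ and $tA'=K'$. By~\eqref{eq:signinv},
\[
F_{A'}^*=F^{w_{KK'}t}=\{\sigma_t\ne\sigma_{r_{K'}t}\}.
\]
By stationarity this event is disjoint from $F_A^*=F^t$, since $F_K$ and $F_{K'}$ are disjoint. Thus $\Omega_1$ contains $2^{n_0}$ disjoint events, each of probability $2^{-n_0}$. This contradicts $\Prob(\Omega_1)<1$.
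\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under~(a), $\kappa$ is affine and its matrices are mixtures of correlation matrices. Hence $\Rd(\kappa)$ is a convex subset of $\Pd$. The same is clear under~(b).

Conversely, suppose that $\Rd(\kappa)$ is a convex subset of $\Pd$ for all $d$. If $a<1$, then Lemma~\ref{lem:constant} and Part~3 of Lemma~\ref{lem:curve} give $\kappa(X,Y)=\E\ip{\psi_1(X)}{\psi_1(Y)}$ for all couplings. Expanding $\psi_1$ in an orthonormal basis of $\mathcal H$ yields~(a).

If $a=1$, then $\psi_1(|Z_s|)$ does not depend on $s$, by~\eqref{eq:inner} and~\eqref{eq:family}. Therefore
\[
\kappa(sX,tX)=\E\bigl[\|\psi_1(Z_e)\|^2\sgn(Z_s)\sgn(Z_t)\bigr],\qquad\text{where }\E\|\psi_1(Z_e)\|^2=1 .
\]
So the $\kappa$-matrix of $(s_1X,\dots,s_dX)$ lies in $\PB$ for all $s_1,\dots,s_d\in\Gamma$. The copulas of these vectors are dense among all $d$-copulas, as one sees by applying~\eqref{eq:shuffle} to samples of size $N=2^n$. Hence $\Rd(\kappa)\subseteq\PB$. The score is sign-linear, so Theorem~\ref{thm:bounds} gives equality, which is~(b).

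Finally, $\beta$ has the score $\sgn(x_1)$ and satisfies both~(a) and~(b). Suppose that $\kappa$ satisfies both. By~(a), it has an additive score, for which $\psi_0=0$ and $1-\kappa=\E D$. By~(b), $1-\kappa$ satisfies the triangle inequality. Apply this to $(X,sX,tsX)$, where $s$ exchanges small cells around $x$ and $y$, and $t$ exchanges those around $y$ and $z$. In the limit,
\[
D(x,z)+D(x,y)+D(y,z)\le2D(x,y)+2D(y,z).
\]
So equality holds in~\eqref{eq:super}, and $a=1$. By~\eqref{eq:inner}, $\psi$ is constant on $(0,1)$. Hence $\kappa(X,Y)=\E[\sgn(X)\sgn(Y)]=\beta(X,Y)$.
\end{proof}

\begin{example}[Non-convex compatible sets]\label{ex:nonconvex}
Let $\kappa=\alpha\tau+(1-\alpha)\kappa'$, where $0<\alpha<1$ and $\kappa'$ is Spearman's rho or Gini's gamma $\gamma$. By Part~3 of Theorem~\ref{thm:bounds}, $\kappa$ satisfies~\eqref{eq:bounds}. Since $\tau$ is not affine, (a) fails.

For the trivariate Gaussian copula with all correlations equal to $-\frac12$, the pairwise values are $\tau=-\frac13$, $\rS=-\frac6\pi\arcsin\frac14\approx-0.483$ and $\gamma\approx-0.379$ (see Example~5 in Koike \& Hofert, 2023, for $\gamma$). The off-diagonal entries of its $\kappa$-matrix are thus less than $-\frac13$, so this matrix is not in $\mathcal P_3^{\rm B}$ and (b) fails.

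Hence $\Rd(\kappa)$ is not convex for some $d$. The same holds for all larger $d$, because $\Rd(\kappa)$ is a projection of $\mathcal R_{d+1}(\kappa)$.
\end{example}

\section{A characterization of Kendall's tau}\label{sec:kendall}

The sample version of Kendall's tau is unbiased and always produces a correlation matrix. We show that this property and convexity single out $\tau$.

\begin{definition}[Unbiased rank correlations]
An \emph{unbiased rank correlation} for $\kappa$ is a function $\hat\kappa(R,R')$ of the two rank vectors of a bivariate sample of some fixed size $n$, with two properties. Its expectation is $\kappa(C)$ for every $C\in\mathcal C_2$, and $(\hat\kappa(R_i,R_j))_{i,j\le d}\in\Pd$ for all $d$ and all rank vectors $R_1,\dots,R_d$.
\end{definition}

\begin{theorem}[Characterization of Kendall's tau]\label{thm:kendall}
Let $\kappa$ be a measure of concordance that has an unbiased rank correlation.
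\begin{enumerate}
\item $\PB\subseteq\Rd(\kappa)$ for all $d$ if and only if $\kappa=\alpha\tau+(1-\alpha)\rS$ for some $\alpha\in(0,1]$.
\item $\Rd(\kappa)$ is convex for all $d$ if and only if $\kappa=\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
The mixtures in Part~1 satisfy Part~3 of Theorem~\ref{thm:bounds}. For the converse, write $\hat\kappa(R(\bm x),R(\bm y))=\sum_jG_j(\bm x)G_j(\bm y)$, where each $G_j$ depends only on the order of $x_1,\dots,x_n$. Since $\kappa(\Pi)=0$, each $G_j$ has mean zero. The sum of the $G_j$ on disjoint groups of variables is thus a score. By Theorem~\ref{thm:bounds}, each $G=G_j$ is sign-linear.

Fix $k<l$ and consider the jump of $G$ when $x_k$ passes $x_l$ from below, the two being adjacent. Every such passage can be realized as a sign change of $x_k$, with $|x_l|<|x_k|<|x_i|$ for all $i\ne k,l$. The jump depends only on the order of $0$ and the $x_i$, $i\ne k,l$. By sign-linearity, it is unchanged when any of these $x_i$ changes sign.

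We may therefore make all these $x_i$ positive. Any one of them can then be made negative, given a new modulus without changing the order, and made positive again. So the jump is a constant $2c_{kl}$. Since $G$ has mean zero,
\[
G(\bm x)=\sum_{k<l}c_{kl}\sgn(x_k-x_l).
\]
The expectation $\E[\sgn(X_k-X_l)\sgn(Y_{k'}-Y_{l'})]$ equals $\tau$, $\pm\rS/3$ or $0$ according to whether the two pairs of indices share two elements, one or none. Hence $\kappa=\alpha\tau+\alpha'\rS$, where $\alpha>0$ is the sum of the squares of all the coefficients. From $\kappa(M)=1$ we get $\alpha'=1-\alpha$.

Applying Part~1 of Lemma~\ref{lem:curve} to exchanges of small cells, and using Example~\ref{ex:curves}, we obtain
\[
D(x,y)=2\alpha|x-y|+\tfrac32(1-\alpha)(x-y)^2 .
\]
Now~\eqref{eq:super} requires $\alpha\le1$. This proves Part~1.

For Part~2, $\Rd(\tau)=\PB$ is convex, since $\tau$ has a sign-linear score with values $\pm1$. Conversely, $\Rd(\kappa)$ always contains the vertices of $\PB$, so convexity gives $\PB\subseteq\Rd(\kappa)$. Part~1 and Example~\ref{ex:nonconvex} then leave only $\alpha=1$.
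\end{proof}

\section{Conclusion}\label{sec:conclusion}

Correlation representations have served as a tool for bounding the compatible sets of particular measures of concordance. We showed that they are also necessary: the cut polytope and the elliptope bound $\Rd(\kappa)$ in all dimensions exactly when $\kappa$ has a sign-linear score. Convexity is much more restrictive. A positive semi-definite measure that is not of degree one can have convex compatible sets in all dimensions only if these sets coincide with those of Kendall's tau.

Three questions remain open. First, we do not know whether a measure that is not positive semi-definite must be of degree one when all its compatible sets are convex. Second, our proof uses compactness and gives no bound on the first dimension in which convexity fails, even for $(\tau+\rS)/2$. Third, Example~\ref{ex:bounds} shows that many measures have the cut polytope as their compatible set, and an explicit description of all of them is still missing.

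\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Borroni, C. G. (2019). Mutual association measures. \emph{Statistical Methods \& Applications}, 28, 571--591.

Devroye, L. \& Letac, G. (2015). Copulas with prescribed correlation matrix. In \emph{S\'eminaire de Probabilit\'es XLVII}, Lecture Notes in Mathematics 2137, Springer, 585--601.

Durante, F. \& Sempi, C. (2016). \emph{Principles of Copula Theory}. CRC Press.

Efron, B. \& Stein, C. (1981). The jackknife estimate of variance. \emph{The Annals of Statistics}, 9, 586--596.

Gromov, M. \& Milman, V. D. (1983). A topological application of the isoperimetric inequality. \emph{American Journal of Mathematics}, 105, 843--854.

Hofert, M. \& Koike, T. (2019). Compatibility and attainability of matrices of correlation-based measures of concordance. \emph{ASTIN Bulletin}, 49, 885--918.

Koike, T. \& Hofert, M. (2023). Matrix compatibility and correlation mixture representation of generalized Gini's gamma. \emph{Canadian Journal of Statistics}, 51, 1111--1125. arXiv:2011.09053.

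Koike, T. \& Tsunekawa, H. (2026). A characterization of measures of concordance of degree two. arXiv:2608.17669.

Manstavi\v{c}ius, M. (2022). Diversity of bivariate concordance measures. \emph{Mathematics}, 10, 1103.

McNeil, A. J., Ne\v{s}lehov\'a, J. G. \& Smith, A. D. (2022). On attainability of Kendall's tau matrices and concordance signatures. \emph{Journal of Multivariate Analysis}, 191, 105033.

Neretin, Yu. A. (1992). Categories of bistochastic measures, and representations of some infinite-dimensional groups. \emph{Matematicheskii Sbornik}, 183(2), 52--76.

Scarsini, M. (1984). On measures of concordance. \emph{Stochastica}, 8, 201--218.

Wang, B., Wang, R. \& Wang, Y. (2019). Compatible matrices of Spearman's rank correlation. \emph{Statistics \& Probability Letters}, 151, 67--72.

Wang, R. \& Zhang, Z. (2026). The exact dimensional threshold for Spearman rank-correlation compatibility. arXiv:2609.16278.

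\endgroup

\end{document}
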